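# Finding Separators in Markov Blankets: a Short Correctness Proof for MBCS*

Claude

*Autonomous unpublished manuscript*

## Abstract

The MBCS* algorithm of Pellet and Elisseeff learns causal structure in the presence of latent causes. It finds the Markov blankets first, and then looks for separating sets inside them. We give a short, self-contained proof of its correctness, assuming an exact independence oracle faithful to a maximal ancestral graph without selection bias. The algorithm finds all adjacencies and V-structures, it stores all the information its orientation rules need, and it makes a quadratic number of tests when blanket sizes are bounded. The central step is that two separable variables can be separated within the blanket of either one. Recent proofs of this step rest on the theory of inducing paths. We instead enlarge a separator as far as possible, and observe that a two-edge detour forces the result to be closed under parents.

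**Keywords:** Graphical Models, Structure Learning, Markov Blankets, m-Separation.

## 1 Introduction: The Claim & Related Work

A constraint-based learner removes the link between two variables when it finds a set that makes them independent. With latent causes, such a set need not exist among the neighbors of either variable, which is why the FCI algorithm (Spirtes et al., 2001) needs a costly second search. MBCS* (Pellet and Elisseeff, 2008a) confines the search to one Markov blanket. Its main theorem says that nothing is lost by doing so: the adjacencies and V-structures are correct, and the separators found suffice for the orientation rules.

The difficult part is to show that the blanket contains a separator. Later algorithms depend on the same fact (Akbari et al., 2021; Xie et al., 2024). The most recent proofs we know are those of Li et al. (2026a,b), which also allow selection bias and cycles, respectively. They start from the result that the ancestors of a separable pair separate it, and intersect this set with the blanket. That result is part of the inducing-path theorem of Richardson and Spirtes (2002, Theorem 4.2), whose proof uses the augmentation criterion for m-separation.

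Our proof does without this result. We count the two variables as members of the conditioning set, and make that set as large as separation allows. A single detour shows that the set is closed under parents, and a look at the first noncollider of a walk then finishes the argument.

Several ingredients are known. Separation by walks goes back at least to Shachter (1998) and Koster (2002), and Eichler (2011) and Zhao (2024) use it to study collider paths. The first-noncollider argument underlies the D-SEP sets of Spirtes et al. (2001), and Li et al. use a variant of it. Our Lemma 4.3 rests on the one-edge case of a known rule: a variable whose addition destroys an independence is not an ancestor of the pair or of the conditioning set (Claassen and Heskes, 2011). Lemma 4.5 is the usual property of discriminating paths (Spirtes et al., 2001; Ali et al., 2009). What we contribute is the choice of a maximal set, and the short proof that results.

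Section 2 introduces open walks. Section 3 states the algorithm and the theorem, which Section 4 proves. Section 5 compares the proof with earlier ones, and Section 6 concludes. Routine details are proved in the supplement at the end.

**Notation.** Capitals denote nodes and bold capitals denote sets of nodes. The set of observed variables is $\mathbf V$, and $n=|\mathbf V|$. At the end of an edge, $\circ$ is an undecided mark and $\ast$ stands for any mark.

## 2 Ancestral Graphs & Open Walks

Throughout, $\mathcal M$ is a maximal ancestral graph (MAG) over $\mathbf V$ whose edges are directed ($\to$) or bidirected ($\leftrightarrow$). It has no loops and at most one edge per pair. *Ancestral* means that no directed path leads from $X$ to $Y$ when $X\leftarrow\!\!\ast\,Y$. *Maximal* means that every nonadjacent pair is m-separated by some set, which we call a *separator*. We assume faithfulness and exact tests, so that $(X\perp\!\!\!\perp Y\mid\mathbf S)$ holds exactly when $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ is a separator of $X$ and $Y$.

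A *walk* may repeat nodes and edges. An inner occurrence of a node is a *collider* if both of its edges have an arrowhead at it, and a *noncollider* otherwise. A triple $(X,Z,Y)$ is *unshielded* if $Z$ is adjacent to two nonadjacent nodes $X$ and $Y$. It is a *V-structure* if, moreover, $Z$ is a collider on it.

**Definition 2.1 (Open walk)** *A walk is $\mathbf W$-open if its colliders are in $\mathbf W$ and its noncolliders are outside $\mathbf W$. A set $\mathbf W$ containing $X$ and $Y$ is* blocking *for this pair if no $\mathbf W$-open walk joins them.*

A set $\mathbf S$ m-separates $X$ and $Y$ exactly when no $\mathbf S$-open walk joins them. This is the standard walk form of m-separation, and Supplement A derives it from the path form. Every walk from $X$ to $Y$ has a subwalk from $X$ to $Y$ on which neither is an inner node, and subwalks of open walks are open. Therefore

$$(X\perp\!\!\!\perp Y\mid\mathbf S)\iff \mathbf S\cup\{X,Y\}\text{ is blocking for }X,Y. \tag{1}$$

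**Definition 2.2 (Collider walk)** *A collider walk is a walk with no noncollider. We write $\mathbf{Col}(X)$ for the set of nodes reached from $X$ by collider walks, including $X$ itself.*

A collider walk from $X$ consists of an optional first edge $\to$, any number of edges $\leftrightarrow$, and an optional last edge $\leftarrow$. Hence $\mathbf{Col}(X)$ consists of the districts (bidirected components) of $X$ and of its children, together with the parents of their members.

## 3 Learning PAGs with the MBCS* Algorithm

The *Markov blanket* $\mathbf{Mb}(X)$ is the smallest $\mathbf S\subseteq \mathbf V\setminus\{X\}$ such that $(X\perp\!\!\!\perp Y\mid\mathbf S)$ for all $Y\notin\mathbf S\cup\{X\}$. MBCS* links each node to its blanket, using Grow-Shrink (Margaritis and Thrun, 1999). The result is the *moral graph* $\mathcal G_m$.

Let $\mathbf{Tri}(X-Y)$ be the set of nodes linked to both $X$ and $Y$ in $\mathcal G_m$. Triangles always refer to $\mathcal G_m$, even after links have been removed. The *collider set* of a separator $\mathbf S$ consists of those $Z\in\mathbf{Tri}(X-Y)\setminus\mathbf S$ for which $(X\not\perp\!\!\!\perp Y\mid\mathbf S\cup\{Z\})$. Algorithm 1 builds a partial ancestral graph (PAG) from these objects.

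**Algorithm 1** MBCS*, after Pellet and Elisseeff (2008a)

```
    // Step 1
 1: for each X in V do
 2:    S ← ∅
 3:    while some Y ∉ S ∪ {X} depends on X given S do add Y to S
 4:    while some Y ∈ S is independent of X given S \ {Y} do remove Y from S
 5:    link X o-o Y for each Y ∈ S
    // Step 2; G_m is the graph at this point
 6: mark as a noncollider each X - Z - Y of G_m with X, Y unlinked
 7: for each link X - Y of G_m with Tri(X - Y) ≠ ∅ do
 8:    search the smaller of Mb(X) \ {Y} and Mb(Y) \ {X} for a separator
 9:    if one is found then store it as S_XY, remove the link, and
10:       queue (X, Z, Y) for each Z in the collider set of S_XY
11:       mark (X, Z, Y) as a noncollider for each Z ∈ S_XY
12: orient X *-> Z <-* Y for each queued triple whose two links remain
    // Step 3
13: apply Rules 1-4 until nothing changes
```

A mark on a triple is void if one of its two links is missing. The rules of Step 3 are those that the source shares with FCI.

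1. If $X\ast\!\!-\!\!\circ\,Y$ and a directed path leads from $X$ to $Y$, orient $X\ast\!\!\to Y$.
2. If $X\ast\!\!\to Z\circ\!\!-\!\!\ast\,Y$ is marked as a noncollider, orient $Z\to Y$.
3. If $X\ast\!\!\to Z\leftarrow\!\!\ast\,Y$, $T\ast\!\!-\!\!\circ\,Z$ and $T\in\mathbf S_{XY}$, orient $T\ast\!\!\to Z$.
4. Let $\langle V_0,\dots,V_k,Z,Y\rangle$, $k\ge1$, be a *definite discriminating path*. This means that $V_0$ and $Y$ are nonadjacent and that, for $1\le i\le k$, we have $V_{i-1}\ast\!\!\to V_i$, where $V_i$ is either a collider with $V_i\to Y$ or a definite noncollider with $V_i\leftarrow\!\!\ast\,Y$. If $\mathbf S_{V_0Y}$ is stored and omits $Z$, orient $V_k\ast\!\!\to Z\leftarrow\!\!\ast\,Y$. Otherwise mark this triple as a noncollider.

The theorem collects the correctness and complexity claims in the main text of Pellet and Elisseeff (2008a).

**Theorem 3.1** *Let the tests be exact and faithful to a MAG $\mathcal M$ with directed and bidirected edges.*

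*(a) Step 1 finds the Markov blankets, and $\mathbf{Mb}(X)=\mathbf{Col}(X)\setminus\{X\}$.*

*(b) After Step 2, the links are exactly the adjacencies of $\mathcal M$, the arrowheads are exactly those of its V-structures, and the noncollider marks are exactly on its other unshielded triples.*

*(c) Every mark added in Step 3 is true of $\mathcal M$. Each rule acts exactly as it would if an arbitrary separator were stored for every nonadjacent pair.*

*(d) If every blanket has at most $b\ge1$ nodes, and lines 3 and 4 are run as repeated sweeps over the variables, the algorithm makes $O(bn^2+b2^bn)$ tests.*

By (b) and (c), MBCS* returns the PAG that Rules 1–4 produce from the true adjacencies and a full table of separators, which is how FCI obtains its output. As in the source, "maximally oriented" then means closed under these four rules. Finding every invariant mark takes further rules (Zhang, 2008), and is not claimed here.

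## 4 Correctness of the MBCS* Algorithm

We follow the three steps of the algorithm. A set is *closed* if it contains the parents of all its members.

### 4.1 Step 1: Identifying the Blankets

**Lemma 4.1 (First noncollider)** *Let $\mathbf W$ be closed, and let $\mathbf W\cap\mathbf{Col}(X)\subseteq\mathbf U\subseteq\mathbf W$. Every $\mathbf U$-open walk from $X$ with both ends in $\mathbf W$ is a collider walk.*

*Proof.* Otherwise, let $Z$ be its first noncollider. Then $Z\in\mathbf{Col}(X)$ and $Z\notin\mathbf U$, so $Z\notin\mathbf W$. One of the two edges at $Z$ points away from $Z$. Leave along that edge, and follow the walk for as long as its edges point in the direction of travel. We stop at a collider or at an end, hence in $\mathbf W$. Since $\mathbf W$ is closed, $Z\in\mathbf W$, a contradiction. ∎

**Property 4.2** *Let $X\notin\mathbf S$. Then $(X\perp\!\!\!\perp Y\mid\mathbf S)$ for all $Y\notin\mathbf S\cup\{X\}$ if and only if $\mathbf{Col}(X)\subseteq\mathbf S\cup\{X\}$. Thus $\mathbf{Mb}(X)=\mathbf{Col}(X)\setminus\{X\}$.*

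*Proof.* Suppose the inclusion holds and $Y\notin\mathbf S\cup\{X\}$. No collider walk from $X$ reaches $Y$, so $\mathbf S\cup\{X,Y\}$ is blocking, by Lemma 4.1 with $\mathbf W=\mathbf V$. If the inclusion fails, stop a collider walk from $X$ at its first node $Y$ outside $\mathbf S\cup\{X\}$. This walk is $(\mathbf S\cup\{X,Y\})$-open, so $X$ and $Y$ are dependent by (1). ∎

*Proof of Theorem 3.1(a).* By Property 4.2, line 3 stops with $\mathbf S\supseteq\mathbf{Mb}(X)$. While this inclusion holds, any $Y\in\mathbf S\setminus\mathbf{Mb}(X)$ passes the test of line 4, by the same property. Any $Y\in\mathbf{Mb}(X)$ fails it, since a collider walk from $X$ to $Y$ stays in $\mathbf{Col}(X)$ and so is $(\mathbf S\cup\{X\})$-open. Line 4 therefore ends with $\mathbf S=\mathbf{Mb}(X)$. ∎

In particular, two distinct nodes are linked in $\mathcal G_m$ exactly when a collider walk joins them.

### 4.2 Step 2: Separating Inside a Blanket

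Intersecting an arbitrary separator with the blanket does not work. In the graph with $Y\to B\to A\to X$ and $X\to Z\leftarrow Y$, the separator $\{B\}$ misses $\mathbf{Mb}(X)=\{A,Y,Z\}$, and the empty set is not a separator. The remedy is to enlarge the separator first, here to $\{A,B\}$.

**Lemma 4.3 (Detour)** *An inclusion-maximal blocking set $\mathbf W$ for $X,Y$ is closed.*

*Proof.* Suppose $Z\to T$ with $T\in\mathbf W$ and $Z\notin\mathbf W$. By maximality, some $(\mathbf W\cup\{Z\})$-open walk joins $X$ and $Y$. On it, $Z$ occurs only as a collider. Replace each such occurrence as follows:

$$\ast\!\!\to Z\leftarrow\!\!\ast\qquad\text{becomes}\qquad\ast\!\!\to Z\to T\leftarrow Z\leftarrow\!\!\ast .$$

Now $Z$ occurs only as a noncollider, and the new colliders are in $\mathbf W$. The walk is $\mathbf W$-open, a contradiction. ∎

**Property 4.4 (Local separator)** *If $X$ and $Y$ have a separator, they have one inside $\mathbf{Mb}(X)\setminus\{Y\}$. Indeed, $(\mathbf W\cap\mathbf{Mb}(X))\setminus\{Y\}$ is a separator for every maximal blocking set $\mathbf W$.*

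*Proof.* By (1) a blocking set exists, so a maximal one $\mathbf W$ exists. It is closed by Lemma 4.3. Put $\mathbf U=(\mathbf W\cap\mathbf{Col}(X))\cup\{Y\}$. By Lemma 4.1, a $\mathbf U$-open walk from $X$ to $Y$ would have only colliders, all in $\mathbf U\subseteq\mathbf W$. It would then be $\mathbf W$-open. So $\mathbf U$ is blocking, and (1) applies. ∎

*Proof of Theorem 3.1(b).* An edge of $\mathcal M$ is a collider walk and is open for every set. It is therefore linked in Step 1 and never removed.

Now let $X-Y$ be a link between nodes that are nonadjacent in $\mathcal M$. A shortest collider walk between them has an inner node other than $X$ and $Y$. This node is linked to both, so line 7 examines the link. The pair has a separator because $\mathcal M$ is maximal. By Property 4.4, line 8 finds one in whichever blanket it searches, and the link is removed. So the adjacencies are correct.

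Every queued or marked triple has nonadjacent ends, so only unshielded triples of $\mathcal M$ remain to be checked. Let $(X,Z,Y)$ be one. This path is not open for any separator $\mathbf S$ of $X$ and $Y$, so

$$Z\in\mathbf S\iff Z\text{ is a noncollider on }(X,Z,Y). \tag{2}$$

If $Z$ is a noncollider, it is marked in line 6 when $X$ and $Y$ are unlinked in $\mathcal G_m$, and in line 11 otherwise. In neither case is it queued. If $Z$ is a collider, then $X$ and $Y$ are linked in $\mathcal G_m$ and $Z\notin\mathbf S_{XY}$, so the triple is not marked. The path is $(\mathbf S_{XY}\cup\{Z\})$-open, so $Z$ is in the collider set, and line 12 orients the triple. ∎

The argument does not depend on which separator is found. In particular, one may choose a separator with the largest collider set, as the definition in the source does. Supplement B shows that a pruned search in line 8 also succeeds.

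### 4.3 Step 3: Supplying the Orientation Rules

Equivalence (2) extends to longer paths.

**Lemma 4.5** *Let $\pi=\langle V_0,\dots,V_k,Z,Y\rangle$ be a path of $\mathcal M$. Suppose that each $V_i$, $1\le i\le k$, is adjacent to $Y$ and is a collider on exactly one of $\pi$ and $\pi_i=\langle V_0,\dots,V_i,Y\rangle$. Then a separator $\mathbf S$ of $V_0$ and $Y$ contains $Z$ if and only if $Z$ is a noncollider on $\pi$.*

*Proof.* Consider the first inner node at which $\pi$ fails to be $\mathbf S$-open. If it were $V_i$, then $\pi_i$ would be $\mathbf S$-open. So it is $Z$. ∎

*Proof of Theorem 3.1(c).* By (b) and induction, assume that all marks placed so far are true of $\mathcal M$. Rules 1 and 2 consult no separator. Rule 1 is sound because $\mathcal M$ has no directed cycle. Rule 2 is sound because the noncollider $Z$ must have a tail on its edge to $Y$.

In Rule 3, a nonadjacent pair $X,Y$ is joined by a collider walk, so $\mathbf S_{XY}$ has been stored. Suppose that some separator $\mathbf S$ of this pair contains $T$. By (2), $Z\notin\mathbf S$. If $Z\to T$ held, the walk $X\ast\!\!\to Z\to T\leftarrow Z\leftarrow\!\!\ast\,Y$ would be $\mathbf S$-open. Hence $T\ast\!\!\to Z$, and the rule is sound. Since Step 2 did not place this arrowhead, neither $(T,Z,X)$ nor $(T,Z,Y)$ is a V-structure. So $T$ is adjacent to both $X$ and $Y$. By (2), applied to $(X,T,Y)$, every separator contains $T$. The choice of separator is therefore irrelevant.

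In Rule 4, the path meets the hypothesis of Lemma 4.5, so every separator gives the same, correct verdict on $Z$. If none is stored, no collider walk joins $V_0$ and $Y$. Then $\mathbf V\setminus\{V_0,Y\}$ is a separator. It contains $Z$, so the default verdict, noncollider, is again the correct one. ∎

Part (d) is a count of sweeps and subsets, given in Supplement C.

## 5 Comparison with Earlier Proofs

The route through ancestors must show that if any set $\mathbf S$ separates $X$ and $Y$, then their ancestors do. One can quote the inducing-path theorem, or derive this from the augmentation criterion (Richardson, 2003; Zhao, 2024, Section 6.2, gives a proof with walks). One can also argue directly on an inducing path, that is, a collider path whose inner nodes are ancestors of $X$ or $Y$. The direct argument sorts the colliders by whether they lead to $\mathbf S$, to $X$ or to $Y$, and splices directed paths at suitably chosen colliders. After any of these, one must still pass from the ancestors to the blanket.

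Two choices shorten this. By (1), the endpoints are ordinary members of $\mathbf W$, so the three cases become one. By maximality, only a single edge $Z\to T$ needs to be treated, and Lemma 4.3 does so in one replacement. Lemma 4.1 then serves twice: with $\mathbf W=\mathbf V$ it identifies the blanket, and with $\mathbf W$ maximal it gives the local separator. The proof uses no augmented ancestral subgraph, inducing path or graphoid axiom. It uses the ancestral condition only to justify Rule 1.

Our definition of maximality hides no work. If maximality is defined instead by the absence of inducing paths between nonadjacent nodes, let $\mathbf U=\mathbf W$ consist of $X$, $Y$ and their ancestors. By Lemma 4.1, a $\mathbf W$-open walk between them is a collider walk within $\mathbf W$, and a shortest such walk is an inducing path. So $\mathbf W$ is blocking.

This comparison concerns the published arguments cited above. We did not have access to the online supplement of Pellet and Elisseeff (2008a), and we use none of its results.

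## 6 Conclusion

With exact tests faithful to a MAG without selection bias, the correctness of MBCS* comes down to two observations. A maximal blocking set is closed under parents, and the part of such a set that lies in one blanket still separates the pair. The orientation claims then follow by inspecting short walks and discriminating paths.

## Supplemental Material

### A Paths & Walks

This is the standard equivalence of the two forms of m-separation (Koster, 2002; Zhao, 2024, Proposition 6). Let $X,Y\notin\mathbf S$. Call a walk from $X$ to $Y$ *admissible* if its noncolliders are outside $\mathbf S$ and each of its colliders has a directed path, possibly of length zero, into $\mathbf S$. In the path form, m-separation means that no admissible path exists.

Given an admissible path, insert at each collider a shortest directed path into $\mathbf S$, followed by its reverse. The result is $\mathbf S$-open.

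Conversely, an $\mathbf S$-open walk is admissible. Take a shortest admissible walk. Neither $X$ nor $Y$ is an inner node of it. Suppose that an inner node $Z$ occurs twice, and delete the part between the two occurrences. Only the merged occurrence needs checking.

- If it is a noncollider, so was one of the old occurrences, and $Z\notin\mathbf S$.
- If it is a collider, follow the old walk from the first occurrence for as long as its edges point forward. We stop at an old collider, at the second occurrence at the latest. So $Z$ has a directed path into $\mathbf S$.

In both cases the shorter walk is admissible, a contradiction. The shortest admissible walk is therefore a path. ∎

### B The Pruned Search

For line 8, the source points to the pruned search of Pellet and Elisseeff (2008b). We recall that search in the following form, and prove it complete as stated here.

Let $\mathbf T=\mathbf{Tri}(X-Y)$ and $\mathbf R=\mathbf{Mb}(X)\setminus(\mathbf T\cup\{Y\})$. For each $\mathbf T'\subsetneq\mathbf T$, let $\mathbf D$ consist of the nodes of $\mathbf R$ that can be reached from $\mathbf T\setminus\mathbf T'$ in $\mathcal G_m$ while avoiding $X$ and $Y$. Test the sets $\mathbf T'\cup(\mathbf R\setminus\mathbf D)\cup\mathbf D'$ for $\mathbf D'\subseteq\mathbf D$.

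**Claim.** *If $X$ and $Y$ are linked in $\mathcal G_m$ and have a separator, one of these sets is a separator.*

*Proof.* Let $\mathbf W$ be a maximal blocking set, and put $\mathbf T'=\mathbf T\cap\mathbf W$. Every collider walk from $X$ to $Y$ stays in $\mathbf T\cup\{X,Y\}$ and is not $\mathbf W$-open, so it meets $\mathbf T\setminus\mathbf W$. Such a walk exists, so $\mathbf T'\ne\mathbf T$.

Let $\mathbf N$ consist of $\mathbf T\setminus\mathbf W$ and its descendants. The set $\mathbf V\setminus\mathbf N$ is closed, and it contains $\mathbf W$ because $\mathbf W$ is closed. It contains no collider walk from $X$ to $Y$, so it is blocking by Lemma 4.1. By maximality it equals $\mathbf W$.

Thus every node outside $\mathbf W$ is reached from $\mathbf T\setminus\mathbf T'$ by a directed path outside $\mathbf W$. Such a path lies in $\mathcal G_m$ and avoids $X$ and $Y$, so $\mathbf R\setminus\mathbf W\subseteq\mathbf D$. The choice $\mathbf D'=\mathbf D\cap\mathbf W$ now gives the separator of Property 4.4. ∎

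### C The Number of Tests

*Proof of Theorem 3.1(d).* Suppose that a sweep of line 3 starts with $\mathbf{Mb}(X)\not\subseteq\mathbf S$. The proof of Property 4.2 gives a node $Y\in\mathbf{Mb}(X)\setminus\mathbf S$ and a collider walk to it whose inner nodes are in $\mathbf S\cup\{X\}$. This walk stays open as $\mathbf S$ grows, so the sweep adds $Y$. After at most $b$ sweeps we have $\mathbf S\supseteq\mathbf{Mb}(X)$, and the next sweep adds nothing. Line 4 needs one sweep, and one more to confirm. Step 1 thus makes at most $(b+3)n^2$ tests.

The moral graph has at most $nb/2$ links. Each costs at most $2^{b-1}$ tests for the search and $b$ for the collider set. Step 3 makes no tests. ∎

Bounded blanket size is our reading of the source's assumption of constant local density. Bounded degree would not suffice. When $\mathcal M$ is a bidirected path, every blanket contains all other nodes, and the search on each true edge is exponential in $n$.
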